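\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[T1]{fontenc}

\newcommand{\nc}{\newcommand}
\nc{\RR}{\mathbb{R}}
\nc{\V}{\mathrm{V}}
\nc{\Edge}{\mathcal{E}}
\nc{\bA}{\mathbf{A}}\nc{\bB}{\mathbf{B}}\nc{\bD}{\mathbf{D}}
\nc{\bE}{\mathbf{E}}\nc{\bF}{\mathbf{F}}\nc{\bG}{\mathbf{G}}
\nc{\bI}{\mathbf{I}}\nc{\bK}{\mathbf{K}}\nc{\bL}{\mathbf{L}}
\nc{\bM}{\mathbf{M}}\nc{\bN}{\mathbf{N}}\nc{\bP}{\mathbf{P}}
\nc{\bQ}{\mathbf{Q}}\nc{\bR}{\mathbf{R}}\nc{\bS}{\mathbf{S}}
\nc{\bT}{\mathbf{T}}\nc{\bU}{\mathbf{U}}\nc{\bX}{\mathbf{X}}
\nc{\bY}{\mathbf{Y}}\nc{\bZ}{\mathbf{Z}}
\nc{\bPi}{\boldsymbol{\Pi}}\nc{\bTh}{\boldsymbol{\Theta}}
\nc{\curl}{\operatorname{\mathbf{curl}}}
\nc{\rg}{\operatorname{range}}
\nc{\diag}{\operatorname{diag}}
\nc{\dist}{\operatorname{dist}}
\nc{\supp}{\operatorname{supp}}
\nc{\en}{\mathrm{en}}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
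\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}

\title{Optimal transmission matrices and the price of local communication
in Schwarz methods for time-harmonic electromagnetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-overlapping Schwarz method of Claeys, Collino and Parolin for Maxwell's
equations accepts any block diagonal, symmetric positive definite transmission
matrix. We study the best possible choice, as measured by the inf-sup constant
$\gamma$ of the skeleton equation. For any partition and any well-posed passive
discrete problem, $\log\gamma$ is geodesically concave and its maximization
reduces exactly to linear matrix inequalities. We then find the order of the
optimum when the communication matrix is bounded and exponentially localized at
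a small scale $\delta\geq h$. At a fixed wavenumber $\kappa$, for uniformly
stable discretizations on quasi-uniform meshes, and for three-dimensional
partitions with non-fractal interfaces and a straight cross-edge, this order is
$\kappa\delta$. In particular, with the usual edge by edge exchange, no such
transmission matrix, however non-local, improves on the order $h$ of a scalar
one. Richardson type iterations need at least of order $1/(\kappa\delta)$ steps
in the energy norm, even if the communication matrix has an additional bounded
global part of rank $o(1/\delta)$. No lower bound is claimed for \textsc{gmres}.
\end{abstract}

\section*{Introduction}

Non-overlapping Schwarz methods for waves couple the subdomains through
impedance conditions \cite{Despres}, and their speed depends on the impedance.
It is traditionally optimized by Fourier analysis, within a small family of
operators and in a model geometry \cite{GMN,DGG}. When there is no cross-point,
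non-local impedances yield geometric convergence while data are simply swapped
across interfaces \cite{CGJ}. To treat general partitions, Claeys
\cite{Claeys21} and Claeys and Parolin \cite{CP} replaced the swap by a global
operator, see also \cite{ClaeysNSA,Pechstein}. Claeys, Collino and Parolin
\cite{CCP} developed this approach for Maxwell's equations in matrix form. Any
block diagonal, symmetric positive definite (SPD) \emph{transmission matrix}
$\bT$ determines a \emph{communication matrix} $\bPi$, a scattering matrix $\bS$
and a convergent method for a skeleton equation $(\bI+\bPi\bS)p=b$.

Two questions remain. The first is which $\bT$ is best on a general partition.
The second is whether $\bPi$ has to be non-local. This property costs a global
solve at each iteration, which several works seek to accelerate \cite{AC,DCL} or
to compare with the swap \cite{BCM}. The authors of \cite{CCP} conclude that it
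is necessary, from two-dimensional experiments with three transmission matrices.
The estimates known to us guarantee a rate for a given $\bT$. They do not
exclude that a better designed $\bT$ makes the global solve superfluous.

We address both questions for the inf-sup constant $\gamma(\bT)$ of
$\bI+\bPi\bS$, on which the convergence estimates of \cite{CP,Pechstein} rest.
There are three results.

First, the optimization of $\gamma$ has a hidden convex structure
(Theorem~\ref{thm:convex}). For any partition and any well-posed passive
discrete problem, every local maximum is global, and the existence of a $\bT$
reaching a given value is equivalent to a system of linear matrix inequalities.
This remains true if $\bPi$ or a block pattern of $\bT$ is prescribed.

Second, we prove a bound valid for \emph{all} transmission matrices
(Theorem~\ref{thm:main}). Fix the wavenumber $\kappa$, and consider uniformly
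stable discretizations on quasi-uniform meshes of width $h$. Suppose that the
interfaces are not fractal and that at least three subdomains meet along a
segment, up to a jaggedness of size $h$. If $\bPi$ is bounded and exponentially
localized at a small scale $\delta\geq h$ (Definition~\ref{def:local}), then
$\gamma(\bT)\leq C\kappa\delta$. Nothing is assumed on the size or the sparsity
of $\bT$. The same proof bounds from below the number of Richardson type
iterations needed in the energy norm, which does not depend on $\bT$.

Third, the order $\kappa\delta$ is attained for every $\delta$ between $h$ and
$1/\kappa$ (Proposition~\ref{prop:upper}). In this setting the order of the best
inf-sup constant is thus set by the communication length. The conclusion of
\cite{CCP} on $\bPi$ holds in three dimensions in a strong form: with edge by
edge exchange, a lumped version of Despr\'es' condition already has the optimal
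order.

Several ingredients are borrowed. The link between $\gamma$ and a projection
onto Cauchy data comes from \cite[Prop.~10.4]{CP} and
\cite[Thm.~8.2]{ClaeysNSA}. Convexity of optimal matrix scaling is classical in
robust control \cite{SO,PD}. The additional point here is that the scalings of
Dirichlet and Neumann data are constrained to be inverse to each other. The
closest precursor of Theorem~\ref{thm:main} is Toselli's observation
\cite{Toselli} that subdomain faces and edges are strongly coupled in the
N\'ed\'elec basis, which led him to a change of basis in FETI-DP for definite
problems. Our proof isolates an integer that no local communication matrix can
remove. It is reminiscent of Kitaev's indices for local matrices
\cite[App.~C]{Kitaev}.

Section~\ref{sec:setting} recalls the method, and Section~\ref{sec:gamma}
relates $\gamma$ to iteration counts and to Cauchy data.
Section~\ref{sec:convex} treats the optimization problem.
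Section~\ref{sec:local} defines local communication matrices and gives concrete
instances. Section~\ref{sec:obstruction} analyzes cross-edges and ends with
Theorem~\ref{thm:main} and a discussion of its scope.

\section{Sub-domain partitioning and skeleton formulation}\label{sec:setting}

\subsection{Mesh and vector spaces}

Let $\Omega\subset\RR^3$ be a bounded Lipschitz polyhedron with a conforming
tetrahedral mesh, partitioned into unions of tetrahedra
$\Omega_1,\dots,\Omega_J$. Let $\Edge$ and $\Edge_j$ be the sets of mesh edges
of $\overline\Omega$ and $\overline\Omega_j$. The extended skeleton
$\Gamma\subset\Edge$ is any set containing all edges shared by several
subdomains, and $\Gamma_j:=\Gamma\cap\Edge_j$. We write $\V(\mathcal F)$ for the
complex vectors indexed by $\mathcal F$, and
\[
\V(\Edge_\oplus):=\V(\Edge_1)\times\dots\times\V(\Edge_J),\qquad
\V(\Gamma_\oplus):=\V(\Gamma_1)\times\dots\times\V(\Gamma_J).
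\]
A vector of $\V(\Edge_j)$ is identified with the lowest order N\'ed\'elec field
on $\Omega_j$ having these circulations. Elements of $\V(\Edge_\oplus)$ are
called \emph{broken fields}, and those of $\V(\Gamma_\oplus)$
\emph{multi-traces}.

The boolean matrices $\bR:\V(\Edge)\to\V(\Edge_\oplus)$ and
$\bQ:\V(\Gamma)\to\V(\Gamma_\oplus)$ copy each coefficient to the subdomains
sharing it, and $\bB:\V(\Edge_\oplus)\to\V(\Gamma_\oplus)$ is the restriction.
Fields in $\rg\bR$ are called \emph{conforming}. By \cite[Lemma~1]{CCP} and
orthogonality,
\begin{equation}\label{eq:glue}
u\in\rg\bR\iff\bB u\in\rg\bQ,\qquad \ker\bR^\top=\bB^\top\ker\bQ^\top .
\end{equation}
On broken fields and on multi-traces, $\bE_j$ denotes the matrix that keeps the
$j$-th component and cancels the others.

\subsection{The scattering problem}

Let $\kappa>0$. The relative coefficients $\epsilon,\mu$ on $\Omega$ and $\eta$
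on $\partial\Omega$ are bounded and measurable. Their real parts are bounded
below by a positive constant and their imaginary parts are non-negative. The
block diagonal matrix $\bA$ is defined by $v^*\bA u=a(u,v)$, where
\[
a(u,v):=\int_\Omega\mu^{-1}\curl u\cdot\curl\overline v
-\kappa^2\epsilon\,u\cdot\overline v
\;-\;\imath\kappa\int_{\partial\Omega}\eta^{-1}(u\times n)\cdot(\overline v\times n).
\]
The curl of a broken field is always taken subdomain by subdomain. The problem
is passive: $\mathcal P(u):=-\Im m\,a(u,u)\geq0$. We assume throughout that
$\bR^\top\bA\bR$ is invertible.

We also allow a perfectly conducting boundary, for which the edges of
$\partial\Omega$ are deleted from all the sets above. If in addition $\epsilon$
and $\mu$ are real, then $\mathcal P=0$ and the problem is called
\emph{lossless}.

\subsection{Transmission and communication matrices}

A transmission matrix is a real SPD matrix $\bT=\diag(\bT_1,\dots,\bT_J)$ on
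$\V(\Gamma_\oplus)$. We write $\|x\|_\bT^2:=x^*\bT x$, and use the same notation
for the induced matrix norm and for other SPD matrices. Set
\[
\begin{aligned}
\bP&:=\bQ(\bQ^\top\bT\bQ)^{-1}\bQ^\top\bT, &\qquad \bPi&:=2\bP-\bI,\\
\bG&:=(\bA-\imath\bB^\top\bT\bB)^{-1}\bB^\top\bT, &\qquad \bS&:=\bI+2\imath\bB\bG .
\end{aligned}
\]
Thus $\bP$ is the $\bT$-orthogonal projection onto $\rg\bQ$. The following facts
are proved in \cite[\S2--3]{CCP}, using only passivity and the invertibility of
$\bR^\top\bA\bR$. The matrix $\bG$ is well defined, $\bPi$ is a $\bT$-isometry,
and $\|\bS p\|_\bT^2+4\mathcal P(\bG p)=\|p\|_\bT^2$. The matrix $\bI+\bPi\bS$
is invertible, and the discrete problem is equivalent to an equation
$(\bI+\bPi\bS)p=b$. An error $p$ on its solution produces the error $\bG p$ on
the electric field. The object of our study is
\[
\gamma(\bT):=\min_{p\neq0}\frac{\|(\bI+\bPi\bS)p\|_\bT}{\|p\|_\bT}\in(0,2].
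\]
By the Cauchy--Schwarz inequality, the coercivity constant of
\cite[Prop.~2]{CCP} is at most $\gamma(\bT)$.

\section{Analysis of the inf-sup constant}\label{sec:gamma}

\subsection{Iteration counts}

Put $\bU:=-\bPi\bS$. A \emph{stable iteration of length $n$} multiplies the
error by $q(\bU)$, where $q$ is a polynomial of degree at most $n$ with $q(1)=1$
and $|q|\leq1$ on the unit disk. Examples are $n$ Richardson steps with damping
parameters $r_i\in[0,1]$, for which $q(z)=\prod_i(1-r_i+r_iz)$, and convex
combinations of such iterates. The next elementary lemma shows that halving all
errors in the $\bT$-norm takes of order $1/\gamma$ steps.

\begin{lem}\label{lem:count}
For a stable iteration of length $n$ we have $q(\bU)=\bI-\bK(\bI+\bPi\bS)$ with
$\|\bK\|_\bT\leq n$, and $\|q(\bU)\|_\bT\geq1-n\gamma(\bT)$. The choice
$q(z)=(1+z+\dots+z^n)/(n+1)$ gives $\|q(\bU)\|_\bT\leq2/((n+1)\gamma(\bT))$. For
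a lossless problem and $r\in[0,1]$, the spectral radius of $(1-r)\bI+r\bU$ is
$(1-r(1-r)\gamma(\bT)^2)^{1/2}$.
\end{lem}

\begin{proof}
Bernstein's inequality gives $|q'|\leq n$ on the unit disk, so the polynomial
$(1-q(z))/(1-z)$ is bounded there by $n$. Its value $\bK$ at the contraction
$\bU$ has norm at most $n$, by von Neumann's inequality. Applying $q(\bU)$ to a
minimizer in the definition of $\gamma$ gives the lower bound. The upper bound
follows from $(n+1)q(\bU)=(\bI-\bU^{n+1})(\bI-\bU)^{-1}$. In the lossless case
$\bU$ is $\bT$-unitary. Hence $\gamma$ is the minimum of $|1-z|$ over its
eigenvalues, and these satisfy $|1-r+rz|^2=1-r(1-r)|1-z|^2$.
\end{proof}

\subsection{Expression in terms of Cauchy data}

A broken field $u$ is a \emph{local solution} if $\bA u=\bB^\top\lambda_u$ for
some $\lambda_u\in\V(\Gamma_\oplus)$. Its \emph{Cauchy data} are
$(\bB u,\lambda_u)$. By the definitions of $\bG$ and $\bS$, the map
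$p\mapsto u=\bG p$ is a bijection onto the local solutions, and
\begin{equation}\label{eq:inout}
p=\bT^{-1}\lambda_u-\imath\bB u,\qquad \bS p=\bT^{-1}\lambda_u+\imath\bB u .
\end{equation}
Given a pair of multi-traces $d=(x,\lambda)$, let $u(d)$ be the broken field
such that
\begin{equation}\label{eq:transmission}
\bB u-x\in\rg\bQ,\qquad a(u,v)=(\bB v)^*\lambda\quad\text{for all conforming }v .
\end{equation}
It exists and is unique because $\bR^\top\bA\bR$ is invertible. By
\eqref{eq:glue} it is a local solution, and we denote its Cauchy data by
$\bTh d$. With $\mathcal X:=\rg\bQ\times\ker\bQ^\top$, we have
$\bTh d-d\in\mathcal X$, and $u(d)=0$ for $d\in\mathcal X$. Every local solution
equals $u(d)$ with $d$ its own Cauchy data. Neither $u(d)$ nor $\bTh$ depends on
$\bT$. Finally set
\[
\bN=\bN(\bT):=\diag(\bT,\bT^{-1}).
\]

\begin{lem}\label{lem:cauchy}
If $u(d)=\bG p$, then $\|(\bI+\bPi\bS)p\|_\bT=2\dist_\bN(d,\mathcal X)$ and
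\[
\|\bTh d\|_\bN^2\leq\|p\|_\bT^2=\|\bTh d\|_\bN^2+2\mathcal P(u(d))\leq2\|\bTh d\|_\bN^2 .
\]
Consequently
\begin{equation}\label{eq:gamma}
\frac4{\gamma(\bT)^2}=\max_{d\neq0}\frac{\|\bTh d\|_\bN^2+2\mathcal P(u(d))}{\|d\|_\bN^2}.
\end{equation}
\end{lem}

\begin{proof}
From \eqref{eq:inout} and $\bTh d-d\in\mathcal X$ we get
\[
\tfrac12(\bI+\bPi\bS)p=\bP\bT^{-1}\lambda_u-\imath(\bI-\bP)\bB u
=\bP\bT^{-1}\lambda-\imath(\bI-\bP)x .
\]
The last two terms are $\bT$-orthogonal. Their norms are the
$\bT^{-1}$-distance from $\lambda$ to $\ker\bQ^\top$ and the $\bT$-distance from
$x$ to $\rg\bQ$. The second claim follows by expanding $\|p\|_\bT^2$ in
\eqref{eq:inout}, since $(\bB u)^*\lambda_u=a(u,u)$. Finally $p$ depends only on
$d$ modulo $\mathcal X$ and takes every value, which gives \eqref{eq:gamma}.
\end{proof}

\section{Optimization of the transmission matrix}\label{sec:convex}

Let $\mathcal M$ be a set of real matrices containing $\bE_1,\dots,\bE_J$, and
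\[
\mathcal T:=\{\bT\text{ real SPD}:\ \bT\bM=\bM^\top\bT\text{ for all }\bM\in\mathcal M\}.
\]
If $\mathcal M$ contains nothing else, this is the set of all transmission
matrices. Adding a projection onto $\rg\bQ$ prescribes the communication matrix.
Adding coordinate projections makes $\bT$ diagonal, or block diagonal interface
by interface.

The geodesic joining two SPD matrices is
$\bX\#_s\bY:=\bX(\bX^{-1}\bY)^s$, $0\leq s\leq1$. It consists of SPD matrices
and commutes with congruences and with inversion. Inequalities between Hermitian
matrices are meant in the sense of quadratic forms. Choose a matrix $\bF$ with
$|\bF d|^2=2\mathcal P(u(d))$ in the Euclidean norm, and define
$\bZ d:=(\bTh d,\bF d)$.

\begin{thm}\label{thm:convex}
The set $\mathcal T$ contains the geodesics between its elements, and
$\log\gamma$ is concave along them. In particular every local maximum of
$\gamma$ on $\mathcal T$ is global.

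Given $g>0$, there is $\bT\in\mathcal T$ with $\gamma(\bT)\geq g$ if and only if
there are real SPD matrices $\bX,\bY$ satisfying the linear conditions
\begin{equation}\label{eq:lmi}
\begin{aligned}
&\bX\bM=\bM^\top\bX,\qquad\bM\bY=\bY\bM^\top\qquad\text{for all }\bM\in\mathcal M,\\
&g^2\,\bZ^*\diag(\bX,\bY,\bI)\,\bZ\leq4\diag(\bX,\bY),\\
&g^2\,\bZ\diag(\bY,\bX)\,\bZ^*\leq4\diag(\bY,\bX,\bI).
\end{aligned}
\end{equation}
In that case one may take $\bT=\bX\#_{1/2}\bY^{-1}$.
\end{thm}

\begin{proof}
If $\bT,\bT'\in\mathcal T$, then $\bT^{-1}\bT'$ commutes with each
$\bM\in\mathcal M$. So do its powers, hence $\bT\#_s\bT'\in\mathcal T$.

For any SPD matrix $\bN$ acting on pairs, let $\|\bZ\|_\bN$ be the norm of $\bZ$
from the $\bN$-norm to the $\diag(\bN,\bI)$-norm. We claim that
\begin{equation}\label{eq:interp}
\|\bZ\|_{\bN_0\#_s\bN_1}\leq\|\bZ\|_{\bN_0}^{1-s}\,\|\bZ\|_{\bN_1}^{s}.
\end{equation}
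In a basis where $\bN_0=\bI$ and $\bN_1=\bD$ is diagonal, the left-hand side is
the Euclidean operator norm of $\diag(\bD^{s/2},\bI)\,\bZ\,\bD^{-s/2}$. This
matrix is an entire function of $s$ whose norm depends only on $\Re e\,s$, so
\eqref{eq:interp} is the three lines theorem. Now \eqref{eq:gamma} reads
$2/\gamma(\bT)=\|\bZ\|_{\bN(\bT)}$, and
$\bN(\bT)\#_s\bN(\bT')=\bN(\bT\#_s\bT')$. This proves concavity.

The first line of \eqref{eq:lmi} says that $\bX$ and $\bY^{-1}$ belong to
$\mathcal T$. The second says that $\|\bZ\|_{\bN_0}\leq2/g$ for
$\bN_0=\diag(\bX,\bY)$. Since a matrix and its adjoint have the same norm, the
third says that $\|\bZ\|_{\bN_1}\leq2/g$ for $\bN_1=\diag(\bY^{-1},\bX^{-1})$.
If $\gamma(\bT)\geq g$, all three hold with $\bX=\bT$ and $\bY=\bT^{-1}$.
Conversely, if they hold, set $\bT=\bX\#_{1/2}\bY^{-1}$. The midpoint is
symmetric in its arguments, so $\bY\#_{1/2}\bX^{-1}=\bT^{-1}$ and
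$\bN_0\#_{1/2}\bN_1=\bN(\bT)$. Then \eqref{eq:interp} gives $\gamma(\bT)\geq g$.
\end{proof}

The supremum of $\gamma$ can thus be found by bisection on $g$, with one
semidefinite feasibility problem per step. For a lossless problem this also
minimizes the spectral radius of the Richardson iteration, by
Lemma~\ref{lem:count}. Assembling $\bZ$ requires global solves, so
\eqref{eq:lmi} is a tool for offline design. We now turn to the size of the
optimum.

\section{Local communication matrices}\label{sec:local}

\subsection{Norms and communication length}

From now on $\Omega$, $\kappa$ and the coefficients are fixed, and we consider a
family of meshes with maximal diameter $h\leq1/\kappa$. The partition and
$\Gamma$ may vary with the mesh. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for
the scalar product and norm of $L^2(\Omega)^3$. For $\delta>0$ and a
$1$-Lipschitz function $f:\RR^3\to\RR$, define on broken fields and multi-traces
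\[
\|u\|_{\delta,f}^2:=\int_\Omega e^{2f/\delta}\big(|\curl u|^2+\delta^{-2}|u|^2\big)
+\delta^{-1}\!\int_{\partial\Omega}e^{2f/\delta}|u\times n|^2,
\qquad \|x\|_{\delta,f}:=\min_{\bB u=x}\|u\|_{\delta,f}.
\]
We omit $f$ when $f=0$. The \emph{energy norm} is
$\|\cdot\|_\en:=\|\cdot\|_{1/\kappa}$, and its dual norm is
$\|\lambda\|_{\en*}:=\max_{x\neq0}|x^*\lambda|/\|x\|_\en$. For
$\delta\leq1/\kappa$,
\begin{equation}\label{eq:compare}
\|\cdot\|_\en\leq\|\cdot\|_\delta\leq(\kappa\delta)^{-1}\|\cdot\|_\en .
\end{equation}

\begin{assum}\label{as:mesh}
The meshes are shape regular and quasi-uniform. There is $\beta\in(0,1]$,
independent of the mesh, such that
$\max_{v\neq0}|a(u,v)|/\|v\|_\en\geq\beta\|u\|_\en$, where $u$ and $v$ range over
conforming fields.
\end{assum}

This is the usual stability of the edge element method on fine meshes, see
\cite[Chap.~7]{Monk}. The letters $c,C$ denote positive constants that depend
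only on the bounds on the coefficients and on the shape regularity and
quasi-uniformity constants. For broken fields,
\begin{equation}\label{eq:garding}
|a(u,v)|\leq C\|u\|_\en\|v\|_\en,\qquad
\|u\|_\en^2\leq C\big(|a(u,u)|+\kappa^2\|u\|^2\big).
\end{equation}
Indeed $\Im m\,a(u,u)$ controls the boundary term, and $\Re e\,a(u,u)$ then
controls the curl. Subtracting from $u(d)$ the minimal extension of $x$ and
using Assumption~\ref{as:mesh}, we obtain the first of the two bounds
\begin{equation}\label{eq:stab}
\|u(x,\lambda)\|_\en\leq C\beta^{-1}\big(\|x\|_\en+\|\lambda\|_{\en*}\big),\qquad
\|\bB u\|_\en+\|\lambda_u\|_{\en*}\leq C\|u\|_\en .
\end{equation}
The second holds for all local solutions, because $(\bB v)^*\lambda_u=a(u,v)$
for all broken $v$.

\begin{defn}\label{def:local}
Let $\delta\geq h$, $M\geq2$ and $\nu\geq0$. The matrix $\bPi$ is
\emph{$(\delta,M,\nu)$-local} if $\bPi=\bPi_0+\bL$, where $\bL$ has rank at most
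$\nu$ and
\[
\|\bPi_0x\|_{\delta,f}\leq M\|x\|_{\delta,f},\qquad\|\bL x\|_\delta\leq M\|x\|_\delta
\]
for all multi-traces $x$ and all $1$-Lipschitz $f$. For $\nu=0$ we say
$(\delta,M)$-local.
\end{defn}

The first bound expresses exponential decay over the length $\delta$. The term
$\bL$ leaves room for a global coarse problem inside the communication step.
When $\delta$ is comparable to $h$, scaling on each tetrahedron gives the
equivalence
\begin{equation}\label{eq:euclid}
\|x\|_{\delta,f}^2\simeq h^{-1}\sum_{j}\sum_{e\in\Gamma_j}
\exp(2f(m_e)/\delta)\,|x_{j,e}|^2,
\end{equation}
where $m_e$ is the midpoint of $e$. Hence a matrix with entries bounded by
$M_1\geq1$ that couples only edges at distance at most $mh$ is $(h,M)$-local,
with $\log M\leq C(1+m+\log M_1)$.

The main example is the \emph{edge by edge exchange}, for which $\bP$ replaces
the values $x_{j,e}$ attached to an edge $e$ by their mean. It is
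$(h,C)$-local. It arises whenever $\bT$ has one SPD block for each subdomain
face and each subdomain edge, common to the adjacent subdomains
\cite[\S2.5]{CCP}. These blocks may be dense and are otherwise arbitrary.

\subsection{Concrete transmission matrices}

Every communication length is realized by a scalar matrix or by a rescaled
version of the Schur complement of \cite[\S4.2]{CCP}. Locality follows from a
Combes--Thomas argument \cite{CT}.

\begin{prop}\label{prop:upper}
Under Assumption~\ref{as:mesh} there is $M_0\leq C$ with the following property.
For every partition and every $\delta\in[h,1/\kappa]$, there is a transmission
matrix with $(\delta,M_0)$-local communication matrix and
\[
\gamma(\bT)\geq c\,\beta\kappa\delta .
\]
For $\delta=h$ one can take $\bT=\kappa\bI$. For each $\vartheta\in(0,1)$, a
stable iteration of length at most
$C(\beta\kappa\delta)^{-1}\log(C/(\vartheta\beta\kappa\delta))$ satisfies
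$\|\bG q(\bU)p\|_\en\leq\vartheta\|\bG p\|_\en$ for all $p$.
\end{prop}

\begin{proof}
Let $c_0\geq1$ be a constant fixed below. If $\delta\leq c_0h$, take
$\bT=\kappa\bI$. Then $\bPi$ is the edge by edge exchange, which is local by
\eqref{eq:euclid}. Otherwise put $\delta':=\delta/c_0>h$ and define the block
diagonal matrix $\bT$ by $\|x\|_\bT^2:=\kappa\delta\|x\|_{\delta'}^2$.

We check locality in this second case. Let $u$ be a broken field and $v$ its
orthogonal projection onto conforming fields for the scalar product
$(\cdot,\cdot)_{\delta'}$ of $\|\cdot\|_{\delta'}$. By \eqref{eq:glue},
$\bB v=\bP\bB u$. Let $\tilde v$ be the conforming field with coefficients
$\exp(2f(m_e)/\delta)v_e$. On a tetrahedron $\tau$, let $\rho_\tau$ be the value
of $\exp(2f/\delta)$ at the barycenter. Then $\tilde v=\rho_\tau(v+v_\tau)$ on
$\tau$, where the coefficients of $v_\tau$ are bounded by $C(h/\delta)|v_e|$.
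Write $|\cdot|_\tau$ for the contribution of $\tau$ to $\|\cdot\|_{\delta'}$.
Scaling and the inverse inequality give $|v_\tau|_\tau\leq(C/c_0)|v|_\tau$, and
we fix $c_0$ so that $C/c_0\leq1/2$. Then
\[
\frac12\sum_\tau\rho_\tau|v|_\tau^2\leq\Re e\,(v,\tilde v)_{\delta'}
=\Re e\,(u,\tilde v)_{\delta'}\leq\frac32\sum_\tau\rho_\tau|u|_\tau|v|_\tau .
\]
Hence $\|v\|_{\delta,f}\leq C\|u\|_{\delta,f}$, which proves locality.

In both cases $\|x\|_\bT^2\simeq t\|x\|_\delta^2$ with $t:=\kappa\delta$. By
\eqref{eq:compare} and duality,
\[
c\,t\big(\|x\|_\en^2+\|\lambda\|_{\en*}^2\big)\leq\|(x,\lambda)\|_\bN^2
\leq C\,t^{-1}\big(\|x\|_\en^2+\|\lambda\|_{\en*}^2\big).
\]
With \eqref{eq:stab} this gives $\|\bTh d\|_\bN\leq C(\beta t)^{-1}\|d\|_\bN$,
so $\gamma\geq c\beta t$ by Lemma~\ref{lem:cauchy}. The same estimates give
$\|p\|_\bT\leq Ct^{-1/2}\|\bG p\|_\en$ and
$\|\bG p\|_\en\leq C\beta^{-1}t^{-1/2}\|p\|_\bT$. The last claim follows by
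repeating the averaged iteration of Lemma~\ref{lem:count} with
$n=\lceil4/\gamma\rceil$, since each repetition halves the $\bT$-norm.
\end{proof}

\section{The obstruction at a cross-edge}\label{sec:obstruction}

We now show that the order of $\gamma$ in Proposition~\ref{prop:upper} cannot be
improved once the partition contains, locally, a three-dimensional version of
the pie-like splitting of \cite[\S6.1]{CCP}.

\begin{assum}\label{as:part}
The following hold, with data independent of the mesh.
\begin{enumerate}
\item[(a)] For $t\geq h$, the points at distance at most $t$ from the interfaces
occupy a volume $O(t)$.
\item[(b)] There are a ball $B_0$ with $\overline B_0\subset\Omega$, a line
$\Delta$ through its center, a constant $C_0$, and a division of $\RR^3$ into
$m\geq3$ consecutive closed wedges $W_1,\dots,W_m$ with edge $\Delta$ and
positive angles, with the following property. Only $\Omega_1,\dots,\Omega_m$
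meet $B_0$, and each point of $\Omega_j\cap B_0$ lies within distance $C_0h$ of
$W_j$.
\end{enumerate}
\end{assum}

Part (a) is what we mean by non-fractal interfaces. Both parts allow interfaces
that are jagged at the mesh scale. In this section $c,C$ may also depend on
$C_0$ and on the wedges. Constants $c_*,C_*$ may depend in addition on $M$ and
on all the fixed data, including $\kappa$ and $\beta$. No constant depends on
$h$, $\delta$, $\nu$, $\Gamma$ or $\bT$.

The proof compares two facts. Fast convergence forces $\bT$ to be small on
gradients and large on traces that carry a curl. On the other hand, a local
$\bP$ turns some gradient into a trace that carries a curl, although it cannot
increase the $\bT$-norm. As the problem is indefinite, the first fact only holds
up to compact terms, with which we begin.

\subsection{Compactness}

Let $\mathcal S_h$ be the space of continuous piecewise affine functions
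vanishing on $\partial\Omega$, and
\[
\mathcal W_h:=\{w\text{ conforming}:\ (\epsilon\nabla q,w)=0\text{ for all }q\in\mathcal S_h\}.
\]
We use three known results.
\begin{itemize}
\item Divergence free fields that are bounded in the energy norm are bounded in
$H^{1/2}(\Omega)^3$, hence relatively compact in $L^2$ \cite{Costabel}.
\item There are projections $\pi_h$ from $L^2(\Omega)^3$ onto the N\'ed\'elec
fields with zero tangential trace, uniformly bounded in $L^2$, that map
$\nabla H^1_0(\Omega)$ into $\nabla\mathcal S_h$ \cite{CW,EG}. They converge
pointwise to the identity.
\item Smooth fields are dense in the continuous energy space
\cite[Chap.~3]{Monk}. For a perfect conductor they are taken with compact
support.
\end{itemize}
The N\'ed\'elec interpolant is denoted by $I_h$.

\begin{lem}\label{lem:compact}
Under Assumptions~\ref{as:mesh} and \ref{as:part}(a), there is a function
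$\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that, whenever
$h\leq\delta\leq1/\kappa$,
\begin{enumerate}
\item[(i)] $\kappa\|w\|_{L^2(\Omega\cap B)}\leq\omega(\delta)\|w\|_\en$ for all
$w\in\mathcal W_h$ and all balls $B$ of radius $\sqrt\delta$;
\item[(ii)] $\kappa\|u(x,0)\|\leq\omega(\delta)\|x\|_\delta$ for all
multi-traces $x$.
\end{enumerate}
\end{lem}

\begin{proof}
We first recall the argument for discrete compactness. Consider a sequence of
meshes with $h\to0$, and conforming fields $v_h$, bounded in energy norm, such
that $|(\epsilon v_h,\nabla q)|\leq o(1)\|\nabla q\|$ for $q\in\mathcal S_h$. We
claim that a subsequence converges in $L^2$.

The part of $v_h$ carried by the edges of $\partial\Omega$ has $L^2$ norm at
most $Ch^{1/2}\|v_h\times n\|_{L^2(\partial\Omega)}$. Therefore
$v_h-\pi_hv_h\to0$. Write $v_h=y_h+\nabla\phi_h$ with $\phi_h\in H_0^1(\Omega)$
and $\operatorname{div}y_h=0$. Along a subsequence $y_h\to y$ in $L^2$. Applying
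$\pi_h$, we find $q_h\in\mathcal S_h$ with $v_h-\nabla q_h\to y$. Then
\[
(\epsilon\nabla q_h,\nabla q)=-(\epsilon y,\nabla q)+o(1)\|\nabla q\|
\qquad\text{for }q\in\mathcal S_h .
\]
By coercivity and C\'ea's lemma $\nabla q_h$ converges, which proves the claim.
The claim also holds with $\overline\epsilon$ in place of $\epsilon$.

If (i) failed along a sequence $\delta\to0$, we would thus obtain an
$L^2$-convergent sequence that keeps a fixed amount of mass in shrinking balls.
This is impossible.

For (ii), take any sequence with $\delta\to0$ and $\|x\|_\delta=1$. Let
$\tilde x$ be the extension of $x$ with $\|\tilde x\|_\delta=1$. Then
$\|\tilde x\|\leq\delta$, and $\tilde x\times n\to0$ in $L^2(\partial\Omega)$.
Moreover $\curl\tilde x\to0$ weakly in $L^2$. To see this, let
$\xi\in C_c^\infty(\Omega)^3$. Let $0\leq\zeta\leq1$ vanish within $\sqrt\delta$
of the interfaces, equal $1$ beyond $2\sqrt\delta$, and satisfy
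$|\nabla\zeta|\leq\delta^{-1/2}$. By Assumption~\ref{as:part}(a),
\[
(\curl\tilde x,\xi)=(\tilde x,\curl(\zeta\xi))+(\curl\tilde x,(1-\zeta)\xi)
=O(\delta^{1/2})+O(\delta^{1/4}).
\]
The conforming fields $v_h:=u(x,0)-\tilde x$ are bounded in energy norm by
\eqref{eq:stab}, and $(\epsilon v_h,\nabla q)=-(\epsilon\tilde x,\nabla q)$ for
$q\in\mathcal S_h$. A subsequence therefore converges to some $v$, strongly in
$L^2$ and weakly in the energy space. For smooth $\xi$ we have
$a(v_h,I_h\xi)=-a(\tilde x,I_h\xi)\to0$, so $a(v,\cdot)=0$ by density. Choose
conforming fields $v_h'\to v$ in energy norm. Assumption~\ref{as:mesh} gives
$\beta\|v_h'\|_\en\leq C\|v_h'-v\|_\en\to0$. Thus $v=0$, and $u(x,0)\to0$ in
$L^2$ along the subsequence. Since the sequence was arbitrary, (ii) follows.
\end{proof}

\subsection{Two consequences of fast convergence}

Let $h\leq\delta\leq1/\kappa$. Suppose that, for some real $n\geq0$ and
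$\vartheta\in[0,1]$, a matrix $\bK$ satisfies
\begin{equation}\label{eq:fast}
\|\bK\|_\bT\leq n,\qquad
\|\bG(\bI-\bK(\bI+\bPi\bS))p\|_\en\leq\vartheta\|\bG p\|_\en\quad\text{for all }p .
\end{equation}
If $u(d)=\bG p$, set $u':=\bG\bK(\bI+\bPi\bS)p$ and $u'':=u(d)-u'$. Both are
local solutions, and Lemma~\ref{lem:cauchy} gives
\begin{equation}\label{eq:split}
\|(\bB u',\lambda_{u'})\|_\bN\leq2n\|d\|_\bN,\qquad
\|u''\|_\en\leq\vartheta\|u(d)\|_\en .
\end{equation}
We apply this first to $d=(0,\lambda)$, then to $d=(x,0)$.

\begin{lem}\label{lem:grad}
Under \eqref{eq:fast}, for every $g\in\nabla\mathcal S_h$ there are a
multi-trace $z$, a field $w\in\mathcal W_h$ and a broken field $y$ such that
$\bB g=z+\bB w+\bB y$ and
\[
\|z\|_\bT\leq C\sqrt n\,\|g\|_\en,\qquad\|w\|_\en\leq C_*\|g\|_\en,\qquad
\|y\|_\en\leq C_*\sqrt\vartheta\,\|g\|_\en .
\]
\end{lem}

\begin{proof}
Take any $\lambda$ and let $u=u(0,\lambda)$, which is conforming. By
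\eqref{eq:transmission}, $a(u,u)=(\bB u')^*\lambda+(\bB u'')^*\lambda$. Hence
\eqref{eq:split} and \eqref{eq:stab} give
\begin{equation}\label{eq:auu}
|a(u,u)|\leq2n\|\lambda\|_{\bT^{-1}}^2+C_*\vartheta\|\lambda\|_{\en*}^2 .
\end{equation}
Write $u=\nabla q+u_0$, with $q\in\mathcal S_h$ and
$(\epsilon u_0,\nabla q')=0$ for all $q'\in\mathcal S_h$. Similarly, each
conforming $v$ splits as $\nabla q'+w$ with $w\in\mathcal W_h$ and
$\|w\|_\en\leq C\|v\|_\en$. Gradients of $\mathcal S_h$ have zero curl and zero
tangential trace on $\partial\Omega$, so
\[
a(u_0,v)=a(u_0,w)=a(u,w)=(\bB w)^*\lambda .
\]
By Assumption~\ref{as:mesh}, $\|u_0\|_\en\leq C_*|\lambda|_{\mathcal W}$, where
$|\lambda|_{\mathcal W}$ is the maximum of $|(\bB w)^*\lambda|$ over
$w\in\mathcal W_h$ with $\|w\|_\en\leq1$.

Next, $|a(\nabla q,\nabla q)|\geq c\|\nabla q\|_\en^2$. Expanding $a(u,u)$ and
using Young's inequality, we get
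$\|\nabla q\|_\en\leq C(|a(u,u)|^{1/2}+\|u_0\|_\en)$. Since
$(\bB g)^*\lambda=a(u,g)=a(\nabla q,g)$, estimate \eqref{eq:auu} yields
\[
|(\bB g)^*\lambda|\leq\|g\|_\en\big(C\sqrt n\,\|\lambda\|_{\bT^{-1}}
+C_*|\lambda|_{\mathcal W}+C_*\sqrt\vartheta\,\|\lambda\|_{\en*}\big)
\qquad\text{for all }\lambda .
\]
The three terms on the right are the support functions of the compact convex
sets of vectors $z$, $\bB w$ and $\bB y$ allowed in the statement. By the
separation theorem, $\bB g$ belongs to the sum of these sets.
\end{proof}

Given a real $\psi\in C_c^\infty(\Omega)$, define a linear form on multi-traces
by
\begin{equation}\label{eq:ell}
\ell(\bB u):=\sum_{j=1}^J\int_{\Omega_j}\curl u_j\cdot\nabla\psi .
\end{equation}
The right-hand side vanishes for conforming $u$, and in particular on $\ker\bB$.
So $\ell$ is well defined and $\ell\circ\bP=0$.

\begin{lem}\label{lem:curl}
Under \eqref{eq:fast}, every multi-trace $x$ satisfies
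\[
|\ell(x)|\leq\|\nabla\psi\|\,\big(C\sqrt n\,\|x\|_\bT
+C_*(\sqrt\vartheta+\omega(\delta))\|x\|_\delta\big).
\]
\end{lem}

\begin{proof}
Let $u=u(x,0)$. Since $\bB u-x\in\rg\bQ$ and $\lambda_u\in\ker\bQ^\top$, we have
$\ell(x)=\ell(\bB u)$ and
$a(u,u)=x^*\lambda_u=x^*\lambda_{u'}+x^*\lambda_{u''}$. By \eqref{eq:split} and
\eqref{eq:stab},
\[
|a(u,u)|\leq2n\|x\|_\bT^2+C_*\vartheta\|x\|_\en^2 .
\]
Now $|\ell(\bB u)|\leq\|\nabla\psi\|\,\|u\|_\en$. We conclude with
\eqref{eq:garding}, \eqref{eq:compare} and Lemma~\ref{lem:compact}(ii).
\end{proof}

\subsection{The integer carried by a cross-edge}

Take the origin on $\Delta$, and let $e_3$ be a unit vector along $\Delta$.
Choose a smooth function $b$ equal to $1$ on $[0,2/5]$ and to $0$ on
$[3/5,\infty)$, and set
\[
\hat\phi(\xi):=b(|\xi-e_3/4|),\qquad\hat\psi(\xi):=b(|\xi+e_3/4|).
\]
Both are supported in the open unit ball. Along $\Delta$, the function
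$\hat\phi$ rises where $\hat\psi=1$ and falls where $\hat\psi=0$. Thus
\begin{equation}\label{eq:link}
\int_\Delta\hat\psi\,d\hat\phi=1,\qquad
\mathcal Z:=\supp\nabla\hat\phi\cap\supp\nabla\hat\psi\ \text{ does not meet }\Delta .
\end{equation}
The set $\mathcal Z$ is a thick ring around the cross-edge. Because $m\geq3$,
the set $H:=W_1\cap W_2$ is a single half-plane bounded by $\Delta$, and
$\mathcal Z\cap H$ is a compact subset of the interior of $W_1\cup W_2$. Fix a
smooth $\hat\chi$, compactly supported in this interior and equal to $1$ near
$\mathcal Z\cap H$. Then
\begin{equation}\label{eq:disjoint}
\supp\hat\chi\cap W_k=\emptyset\quad(k\geq3),\qquad
W_1\cap W_2\cap\supp\big((1-\hat\chi)\nabla\hat\phi\big)\cap\supp\nabla\hat\psi=\emptyset .
\end{equation}

Suppose now that $\bPi=\bPi_0+\bL$ is $(\delta,M,\nu)$-local. Put
\[
s:=C_1\log M,\qquad\varrho:=s\delta ,
\]
where $C_1\geq2$ is a large constant fixed in Lemma~\ref{lem:index}. We choose a
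place where $\bL$ has little effect. For $\delta\leq c_*$, the ball $B_0$
contains at least $c_*/\delta$ disjoint balls of radius $2\varrho$ centered on
$\Delta$. Let $\tilde y_1,\tilde y_2,\dots$ be the minimal extensions of a
$\|\cdot\|_\delta$-orthonormal basis of $\rg\bL$. Then
$\sum_i\|\curl\tilde y_i\|^2\leq\nu$. So one of the balls, say $B$ with center
$\xi_0$, satisfies
\[
\sigma^2:=\sum_i\|\curl\tilde y_i\|_{L^2(B)}^2\leq C_*\nu\delta .
\]
Let $\phi,\psi,\chi$ be the functions $\hat\phi,\hat\psi,\hat\chi$ composed with
$\xi\mapsto(\xi-\xi_0)/\varrho$, and define $\ell$ by \eqref{eq:ell} with this
$\psi$. Define conforming fields
\[
g:=I_h\nabla\phi\in\nabla\mathcal S_h,\qquad g':=I_h(\chi\nabla\phi),\qquad g'':=g-g' .
\]
Interpolation enlarges supports by at most $h$. Since $h\leq\delta\leq\varrho$,
scaling gives
\begin{equation}\label{eq:sizes}
\|\nabla\psi\|\leq C\varrho^{1/2},\qquad\|g\|_\en\leq C\kappa\varrho^{1/2},\qquad
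\|g'\|_\delta+\|g''\|_\delta\leq C\varrho^{1/2}/\delta .
\end{equation}

Set $f_k:=-\dist(\cdot,\Omega_k\cap\supp\nabla\psi)$. If this set is empty, then
$\ell\circ\bE_k=0$ and the index $k$ can be ignored. For every broken field $u$,
\begin{equation}\label{eq:loc}
|\ell(\bE_k\bP\bB u)|\leq CM\varrho^{1/2}\big(\|u\|_{\delta,f_k}+\sigma\|u\|_\delta\big).
\end{equation}
Indeed $2\bP=\bI+\bPi_0+\bL$. For any multi-trace $y$ we have
$|\ell(\bE_ky)|\leq\|\nabla\psi\|\,\|y\|_{\delta,f_k}$, which takes care of
$\bI+\bPi_0$. For $y\in\rg\bL$, extending $y$ by a combination of the
$\tilde y_i$ gives $|\ell(\bE_ky)|\leq\sigma\|\nabla\psi\|\,\|y\|_\delta$.

\begin{lem}\label{lem:index}
One can choose $C_1\leq C$ and $c_*>0$ such that, if $\delta\leq c_*$ and
$\nu\delta\leq c_*$, then
\[
|\ell(\bE_k\bP\bE_j\bB g)|\geq1/3\qquad\text{for }(j,k)=(1,2)\text{ or }(j,k)=(2,1).
\]
\end{lem}

\begin{proof}
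For a conforming field $v$ set
\[
\mathcal I(v):=\ell(\bE_2\bP\bE_1\bB v)-\ell(\bE_1\bP\bE_2\bB v).
\]
We show that $\mathcal I(g)$ is close to $\pm1$. Recall that
$h/\varrho\leq1/s$. If $s$ is large enough, then \eqref{eq:disjoint},
compactness and Assumption~\ref{as:part}(b) show that each of the following
pairs of sets is at distance at least $c\varrho$:
\[
\begin{aligned}
&\supp g'\ \text{ and }\ \Omega_k, &&k\geq3,\\
&\Omega_j\cap\supp g''\ \text{ and }\ \Omega_k\cap\supp\nabla\psi, &&\{j,k\}=\{1,2\}.
\end{aligned}
\]
By \eqref{eq:loc} and \eqref{eq:sizes},
\begin{equation}\label{eq:errors}
|\mathcal I(g'')|+\sum_{k\geq3}|\ell(\bE_k\bP\bE_1\bB g')|\leq CMs\,(e^{-cs}+\sigma).
\end{equation}

The field $g'$ is conforming and vanishes on $\Omega_k$ for $k\geq3$, so
$\bP(\bE_1+\bE_2)\bB g'=\bB g'$. Also
$\sum_k\ell(\bE_k\bP\bE_1\bB g')=0$, because $\ell\circ\bP=0$. These two
identities give
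\begin{equation}\label{eq:identity}
\mathcal I(g')=-\ell(\bE_1\bB g')-\sum_{k\geq3}\ell(\bE_k\bP\bE_1\bB g').
\end{equation}
The first term on the right no longer involves $\bP$, and we compute it. We have
$|\curl g'-\nabla\chi\times\nabla\phi|\leq Ch\varrho^{-3}$. Inside $B$, the sets
$\Omega_1$ and $W_1$ differ by a volume at most $Ch\varrho^2$. Hence, up to an
error bounded by $C/s$, the number $\ell(\bE_1\bB g')$ equals
\[
\int_{W_1}\operatorname{div}(\chi\,\nabla\phi\times\nabla\psi)
=\int_H(\nabla\phi\times\nabla\psi)\cdot n_H=\pm\int_\Delta\psi\,d\phi=\pm1 ,
\]
where $n_H$ is the normal to $H$ pointing out of $W_1$. Here we used that $\chi$
vanishes on the other face of $W_1$ and equals $1$ on the part of $H$ where
$\nabla\phi\times\nabla\psi\neq0$, then Stokes' formula and \eqref{eq:link}.
With \eqref{eq:errors} and \eqref{eq:identity} we obtain
\[
|\mathcal I(g)|\geq1-C/s-CMs\,e^{-cs}-CMs\,\sigma .
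\]
Fix $C_1$ so large that $C/s+CMs\,e^{-cs}\leq1/6$ for all $M\geq2$. Then fix
$c_*$ so small that $CMs\sigma\leq1/6$. This gives $|\mathcal I(g)|\geq2/3$.
\end{proof}

\subsection{The optimal order}

We can now bound the performance of all transmission matrices at once.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:mesh} and \ref{as:part} hold. For every $M\geq2$ there
are $\delta_0,c_1,\vartheta>0$, depending only on $M$ and the fixed data, with
the following property. Let $h\leq\delta\leq\delta_0$. Let $\bT$ be any
transmission matrix, on any extended skeleton, whose communication matrix is
$(\delta,M,\nu)$-local with $\nu\leq c_1/\delta$. Then
\[
\gamma(\bT)\leq C\,\kappa\delta\log M .
\]
Moreover, a stable iteration such that
$\|\bG q(\bU)p\|_\en\leq\vartheta\|\bG p\|_\en$ for all $p$ has length
\[
n\geq\frac1{C\,\kappa\delta\log M}.
\]
The constant $C$ depends only on the bounds on the coefficients, the mesh
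regularity constants, $C_0$ and the wedges.
\end{thm}

\begin{proof}
We show that \eqref{eq:fast} implies $n\kappa\varrho\geq c$. The first claim
then follows with $\bK=(\bI+\bPi\bS)^{-1}$ and $n=1/\gamma(\bT)$, and the second
with the matrix $\bK$ of Lemma~\ref{lem:count}. Below, $o(1)$ denotes a quantity
that depends only on $\delta$, $M$ and the fixed data, and tends to $0$ with
$\delta$.

Take $g$, $\ell$ and $(j,k)$ from Lemma~\ref{lem:index}. Write
$\bB g=z+\bB w+\bB y$ as in Lemma~\ref{lem:grad}, and set
\[
x:=\bE_k\bP\bE_jz .
\]
The matrices $\bE_k$, $\bP$ and $\bE_j$ are $\bT$-orthogonal projections.
Therefore
\begin{equation}\label{eq:xT}
\|x\|_\bT\leq\|z\|_\bT\leq C\sqrt n\,\kappa\varrho^{1/2}.
\end{equation}
By \eqref{eq:compare} and \eqref{eq:sizes}, and since $\bP$ has norm at most
$2M$ for $\|\cdot\|_\delta$,
\begin{equation}\label{eq:xdelta}
\|w\|_\delta+\|x\|_\delta\leq C_*\varrho^{1/2}/\delta,\qquad
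\|y\|_\delta\leq C_*\sqrt\vartheta\,\varrho^{1/2}/\delta .
\end{equation}
The weight $\exp(f_k/\delta)$ is at most $1$ everywhere. It is at most
$\exp(s-\delta^{-1/2})$ outside the ball of center $\xi_0$ and radius
$\sqrt\delta$. Hence Lemma~\ref{lem:compact}(i) gives
\[
\|w\|_{\delta,f_k}\leq
\Big(\kappa\delta+\sqrt{\kappa\delta}+\omega(\delta)+\exp(s-\delta^{-1/2})\Big)
\frac{\|w\|_\en}{\kappa\delta}\leq o(1)\,\varrho^{1/2}/\delta .
\]
Apply \eqref{eq:loc} to $\bE_jw$ and to $\bE_jy$, and recall that
$\varrho/\delta=s\leq C_*$. Lemma~\ref{lem:index} yields
\[
|\ell(x)|\geq\tfrac13-C_*\big(o(1)+\sigma+\sqrt\vartheta\big).
\]
On the other hand, Lemma~\ref{lem:curl} with \eqref{eq:sizes}, \eqref{eq:xT} and
\eqref{eq:xdelta} yields
\[
|\ell(x)|\leq C\,n\kappa\varrho+C_*\big(o(1)+\sqrt\vartheta\big).
\]
Since $\sigma^2\leq C_*c_1$, we can choose $\delta_0$, $c_1$ and $\vartheta$ so
small that the two remainders add up to at most $1/6$. Then
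$Cn\kappa\varrho\geq1/6$, and $\varrho=C_1\delta\log M$.
\end{proof}

Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:upper} and
Lemma~\ref{lem:count} gives the following.

\begin{cor}
Let Assumptions~\ref{as:mesh} and \ref{as:part} hold, let $M\geq M_0$ and let
$h\leq\delta\leq\delta_0$. Then
\[
c\,\beta\,\kappa\delta\ \leq\
\sup\{\gamma(\bT):\ \bPi\text{ is }(\delta,M)\text{-local}\}\
\leq\ C\,\kappa\delta\log M .
\]
In particular, for $h$ small enough, every transmission matrix that leads to the
edge by edge exchange has $\gamma(\bT)\leq C\kappa h$, while
$\gamma(\kappa\bI)\geq c\beta\kappa h$.

For a lossless problem, the infimum of the spectral radius of the Richardson
iteration, over all damping parameters in $[0,1]$ and all $\bT$ with
$(\delta,M)$-local $\bPi$, lies between $1-C(\kappa\delta\log M)^2$ and
$1-c(\beta\kappa\delta)^2$.
\end{cor}

For fixed $M$, a mesh independent inf-sup constant therefore requires a
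communication length that does not shrink with $h$, or else a global part whose
rank grows at least like $1/\delta$.

\paragraph{Scope.}
Theorem~\ref{thm:main} concerns the framework of \cite{CCP}, with SPD
transmission matrices and one unknown per subdomain and skeleton edge. It does
not cover non-self-adjoint impedances \cite{ClaeysNSA}, nor formulations of
FETI-2LM type that duplicate the cross-edge unknowns on each face
\cite{Pechstein}. The bound $M$ in Definition~\ref{def:local} is part of the
hypothesis, and the threshold $\delta_0$ comes from compactness and is not
explicit. Finally, the lower bound on $n$ does not apply to \textsc{gmres},
whose polynomials may be large on the unit disk. Whether some $\bT$ with local
communication makes \textsc{gmres} fast in exact arithmetic, despite an inf-sup
constant of order $h$, is left open.

\begin{thebibliography}{99}

\bibitem{AC} R.~Atchekzai and X.~Claeys. Accelerating non-local exchange in
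generalized optimized Schwarz methods. arXiv:2401.03073, 2024.

\bibitem{BCM} T.~Beck, Y.~Canzani and J.~L. Marzuola. On non-local exchange and
scattering operators in domain decomposition methods. arXiv:2504.05991, 2025.

\bibitem{CW} S.~H. Christiansen and R.~Winther. Smoothed projections in finite
element exterior calculus. \emph{Math. Comp.} 77, 2008.

\bibitem{Claeys21} X.~Claeys. A new variant of the Optimised Schwarz Method for
arbitrary non-overlapping subdomain partitions. arXiv:1910.05055, 2019.

\bibitem{ClaeysNSA} X.~Claeys. Non-self adjoint impedance in Generalized
Optimized Schwarz Methods. arXiv:2108.03652, 2021.

\bibitem{CCP} X.~Claeys, F.~Collino and E.~Parolin. Nonlocal Optimized Schwarz
Methods for time-harmonic electromagnetics. arXiv:2108.11352, 2021.

\bibitem{CP} X.~Claeys and E.~Parolin. Robust treatment of cross points in
Optimized Schwarz Methods. arXiv:2003.06657, 2020.

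\bibitem{CGJ} F.~Collino, S.~Ghanemi and P.~Joly. Domain decomposition method
for harmonic wave propagation: a general presentation. \emph{Comput. Methods
Appl. Mech. Engrg.} 184, 2000.

\bibitem{CT} J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions
for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.

\bibitem{Costabel} M.~Costabel. A remark on the regularity of solutions of
Maxwell's equations on Lipschitz domains. \emph{Math. Methods Appl. Sci.} 12,
1990.

\bibitem{DCL} R.~Delville-Atchekzai, X.~Claeys and M.~Lecouvez. Substructuring
the Hiptmair-Xu preconditioner for positive Maxwell problems. arXiv:2306.13217,
2023.

\bibitem{Despres} B.~Despr\'es. \emph{M\'ethodes de d\'ecomposition de domaine
pour les probl\`emes de propagation d'ondes en r\'egime harmonique}. PhD thesis,
Universit\'e Paris IX Dauphine, 1991.

\bibitem{DGG} V.~Dolean, M.~J. Gander and L.~Gerardo-Giorda. Optimized Schwarz
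methods for Maxwell's equations. \emph{SIAM J. Sci. Comput.} 31, 2009.

\bibitem{EG} A.~Ern and J.-L. Guermond. Mollification in strongly Lipschitz
domains with application to continuous and discrete de Rham complexes.
\emph{Comput. Methods Appl. Math.} 16, 2016.

\bibitem{GMN} M.~J. Gander, F.~Magoul\`es and F.~Nataf. Optimized Schwarz
methods without overlap for the Helmholtz equation. \emph{SIAM J. Sci. Comput.}
24, 2002.

\bibitem{Kitaev} A.~Kitaev. Anyons in an exactly solved model and beyond.
\emph{Ann. Physics} 321, 2006.

\bibitem{Monk} P.~Monk. \emph{Finite Element Methods for Maxwell's Equations}.
Oxford University Press, 2003.

\bibitem{PD} A.~Packard and J.~Doyle. The complex structured singular value.
\emph{Automatica} 29, 1993.

\bibitem{Pechstein} C.~Pechstein. A unified theory of non-overlapping
Robin-Schwarz methods -- continuous and discrete, including cross points.
arXiv:2204.03436, 2022.

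\bibitem{SO} R.~S. Sezginer and M.~L. Overton. The largest singular value of
$e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. \emph{IEEE Trans.
Automat. Control} 35, 1990.

\bibitem{Toselli} A.~Toselli. Dual-primal FETI algorithms for edge
finite-element approximations in 3D. \emph{IMA J. Numer. Anal.} 26, 2006.

\end{thebibliography}

\end{document}
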